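# The Minimax Threshold for Determining the Number of Latent Factors in the Logistic RESCAL Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic RESCAL model describes $K$ binary relations among $n$ entities through a few shared latent factors. Shi, Lu and Song (2019) proved that an information criterion recovers the number of factors when $K=O(n)$ and the squared strength $\Lambda$ of the weakest factor is at least of order $n^2$.

We show that the minimax threshold for this problem is $\Lambda\asymp n+\sqrt{nK}$, with no logarithmic loss, for every $K\le\exp(cn)$. A likelihood criterion whose penalty is quadratic in the number of factors attains it for $K=O(n^5)$. No linear penalty on the same likelihood attains it once $K\gg n$. A cross-fitted criterion with a high-order bias correction attains it on the whole range. Some restriction on $K$ is necessary, because the threshold is of larger order when $K\ge\exp(n^7)$.

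**Keywords:** Bias correction; Incidental parameters; Information criteria; Minimax lower bound; RESCAL model.

## 1. Introduction

A knowledge graph records which of $K$ relations hold between pairs of $n$ entities, so it can be stored as an $n\times n\times K$ binary tensor. RESCAL (Nickel et al., 2011) and its logistic version (Nickel and Tresp, 2013) assign a latent vector to each entity and a small interaction matrix to each relation. The length $s_0$ of the latent vectors has to be chosen from the data.

Shi et al. (2019) proposed to maximize twice the log-likelihood minus $s\kappa$ over the candidate dimension $s$. For a bounded number of candidates, their main theorem gives consistency when
$$(n+K)(\log n+\log K)\ll\kappa\ll n^2\bar K .$$
Here $\bar K$ is an eigenvalue formed from the interaction matrices, and $n^2\bar K$ plays the role of our signal strength $\Lambda$. They also assume that $\liminf\bar K>0$ and $K\asymp n^{l_0}$ with $l_0\le1$, with a further condition at $l_0=1$.

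Later work treats related models. For generalized factor models of an $n_1\times n_2$ matrix, Chen and Li (2022) obtained consistent selection once the squared signal dominates $\max(n_1,n_2)$. On the $n\times nK$ unfolding of our tensor, this asks for a signal above $nK$. Kong and Zhang (2024) gave a criterion for generalized matrix factor models with strong factors, which corresponds to $\Lambda\asymp n^2K$. Wang and Li (2020) showed that a binary tensor of fixed CP rank can be estimated with squared error of the order of the sum of its dimensions, and no better. This suggests $n+K$ as the threshold for selection. We show that the true threshold is much lower when $K\gg n$.

This paper makes two contributions. First, we construct criteria that succeed with probability $1-O(e^{-n})$ as soon as $\Lambda\ge C(n+\sqrt{nK})$. In the regime of Shi et al., this lowers the required signal by a factor of $n$ and removes the logarithm from the penalty. It also allows exponentially many relations. The difficulty is that every relation has its own nuisance parameters, whose small biases accumulate linearly in $K$. These biases must be removed uniformly over all candidate factor matrices, including misspecified ones. Second, we prove a matching lower bound, and we show that the rate cannot hold for unrestricted $K$.

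Several of our tools have precedents. Bias reduction through products of independent estimators is developed by Koltchinskii and Li (2023), and is related to the higher-order influence functions of Robins et al. (2008). Bonhomme et al. (2024) treat incidental parameters by orthogonalization to any chosen order. Multiplying residuals fitted on separate samples is the double cross-fitting of Newey and Robins (2018). Our first lower bound uses the second moment method (Ingster and Suslina, 2003) with hidden signs on the relations, in the spirit of Lei et al. (2024).

Section 2 describes the model. Section 3 gives the criteria and the main results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2. The RESCAL model

We define the model in Section 2.1 and the signal strength in Section 2.2.

### 2.1 Model setup

Let $g(t)=1/(1+e^{-t})$ and $\psi(t)=\log(1+e^t)$. We condition on the latent vectors and observe independent binary variables with
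$$\Pr(Y_{ijk}=1)=g(a_{i,0}^TR_{k,0}a_{j,0}),\qquad 1\le i,j\le n,\quad 1\le k\le K.$$
Let $A_0$ have rows $a_{i,0}^T$. Write $Y_k=(Y_{ijk})_{ij}$, $\Theta_k=A_0R_{k,0}A_0^T$, $p_k=g(\Theta_k)$ and $E_k=Y_k-p_k$. Scalar functions act entrywise. We identify $n\times n$ matrices with vectors in $\mathbb R^N$, where $N=n^2$, indexed by $\omega=(i,j)$. The Euclidean (Frobenius) norm is $\|\cdot\|$.

### 2.2 Identifiability

The range of
$$\Sigma=\sum_{k}(\Theta_k\Theta_k^T+\Theta_k^T\Theta_k)$$
is the span of all rows and columns of the $\Theta_k$. The smallest number of factors that represents the model is therefore $s_0=\operatorname{rank}\Sigma$. Let $\Lambda$ be the smallest positive eigenvalue of $\Sigma$. We take $A_0$ to be a basis of the range with $A_0^TA_0=nI_{s_0}$. Fix constants $s_{\max}\ge2$, $\mu\ge3$ and $M\ge1$.

**(A1)** $1\le s_0\le s_{\max}$, $\ \max_i\|a_{i,0}\|^2\le\mu$ and $\max_k\|R_{k,0}\|\le M$.

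Shi et al. work with bounded parameters such that $\lambda_{\min}(A_0^TA_0)\ge\bar cn$ and $\bar K=\lambda_{\min}(\sum_kR_{k,0}^TR_{k,0})>0$. After normalization, such parameters satisfy (A1). They also satisfy $\Sigma\succeq\bar cn\bar KA_0A_0^T$, so
$$\Lambda\ge\bar c^2n^2\bar K. \tag{1}$$

From now on, $c$, $C$ and $n_0$ denote positive constants that depend only on $(s_{\max},\mu,M)$ and may change between appearances. The candidate factor matrices of dimension $s$ form the set
$$\mathcal A_s=\{A\in\mathbb R^{n\times s}:A^TA=nI_s,\ \max_i\|a_i\|^2\le\mu+2\},$$
where $a_i^T$ is the $i$th row of $A$. Values of $s$ for which this set is empty are discarded. With $P_A=AA^T/n$, put
$$\Delta_k(A)=\Theta_k-P_A\Theta_kP_A,\qquad D_k(A)=\|\Delta_k(A)\|,\qquad D^2(A)=\sum_kD_k^2(A).$$

**Lemma 1.** *Assume (A1) and $n\ge2s_{\max}$.*

1. *If $s<s_0$, then $D^2\ge\Lambda/2$ on $\mathcal A_s$.*
2. *If $s\in\{s_0,s_0+1\}$, then $D(A)=0$ for some $A\in\mathcal A_s$.*
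3. *If $s_0\ge2$, then $D^2(A)\le\Lambda$ for some $A\in\mathcal A_{s_0-1}$.*

## 3. Model selection

Set
$$\rho=n+\sqrt{nK}.$$
For $A\in\mathcal A_s$, let $d=s^2$ and $x_\omega=a_j\otimes a_i\in\mathbb R^d$. Let $X$ be the $N\times d$ matrix with rows $x_\omega^T$. Then $X^TX=NI_d$, $\|x_\omega\|\le\mu+2$ and $X\operatorname{vec}(R)=ARA^T$. Given $A$, each relation is thus a logistic regression with design $X$.

### 3.1 A likelihood criterion

Define the profile log-likelihood and our first criterion by
$$\ell(A)=\sum_k\sup_{\beta\in\mathbb R^d}\sum_\omega\{Y_{\omega k}x_\omega^T\beta-\psi(x_\omega^T\beta)\},$$
$$\mathrm{IC}(s)=2\sup_{A\in\mathcal A_s}\ell(A)-Ks^2-s\kappa. \tag{2}$$
Let $\ell_0$ be the log-likelihood at the true parameter.

**Lemma 2.** *Assume (A1), $n\ge n_0$ and $\log K\le n$. With probability at least $1-Ce^{-n}$, for all $s\le s_{\max}$ and $A\in\mathcal A_s$,*
$$cD^2(A)-C(\rho+K/n^2)\le2\ell_0-2\ell(A)+Ks^2\le CD^2(A)+C(\rho+K/n^2).$$

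The gain $Ks^2$ from fitting the interaction matrices is therefore predictable, and (2) subtracts it. The term $K/n^2$ bounds the remaining bias. It dominates $\rho$ when $K\gg n^5$, which motivates the next construction.

### 3.2 A cross-fitted criterion

*The split.* Let
$$m=6+\lceil3\log K/\log n\rceil,\qquad w_b=\tfrac18\{2^{-b}+(1+2^{-m})/m\},\quad 1\le b\le m,$$
so that $\sum_bw_b=1/4$. Partition $\mathbb Z_n$ into sets $S_{f,b}$ with $f\in\mathbb Z_4$ and $1\le b\le m$, and put $S_f=\bigcup_bS_{f,b}$. For every pair $(S,w)=(S_{f,b},w_b)$ or $(S_f,1/4)$, we require
$$\max_{0\le l<n}\Big|\sum_{t\in\mathbb Z_n}(1\{t\in S\}-w)e^{2\pi\mathrm i lt/n}\Big|\le6\sqrt{nw\log n}. \tag{3}$$
This condition does not involve the data. In the range of Lemma 3 below, a random partition satisfies it with high probability. The *block* $\Omega_{f,b}$ consists of the pairs $(i,j)$ with $i-j\in S_{f,b}$ modulo $n$. The *fold* $\Omega_f$ is $\bigcup_b\Omega_{f,b}$.

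*The predictions.* Fix $A$, $k$, $f$ and $h\in\{1,2\}$. Let $\tilde\beta$ be the logistic maximum likelihood estimator from the entries of $Y_k$ in $\Omega_{f+3}$, or zero if there is no unique maximizer. Write $\operatorname{av}_b$ for the average over $\omega\in\Omega_{f+h,b}$, and define
$$\hat u_b=\operatorname{av}_b\,x_\omega\{Y_{\omega k}-g(x_\omega^T\tilde\beta)\},\qquad H_b(z)=\operatorname{av}_b\,x_\omega x_\omega^T\int_0^1g'\{x_\omega^T(\tilde\beta+tz)\}\,dt .$$
If the regression is correctly specified with coefficient $\tilde\beta+z$, then $\hat u_b$ has conditional mean $v_b(z)=H_b(z)z$. For a scalar function $F$ analytic near $0\in\mathbb R^d$, put $\mathcal T_bF(z)=H_b(z)^{-1}\int_0^1\nabla F(tz)\,dt$. Since $H_b$ is symmetric,
$$F(z)=F(0)+v_b(z)^T\mathcal T_bF(z). \tag{4}$$

We iterate (4), using a fresh block at each step. Start from $F_{\omega,\emptyset}(z)=g\{x_\omega^T(\tilde\beta+z)\}$, and let $F_{\omega,i_1\dots i_b}$ be coordinate $i_b$ of $\mathcal T_bF_{\omega,i_1\dots i_{b-1}}$. Define
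$$Q_\omega(u_1,\dots,u_m)=\sum_{j=0}^m\ \sum_{i_1,\dots,i_j\le d}F_{\omega,i_1\dots i_j}(0)\,u_{1,i_1}\cdots u_{j,i_j}.$$
This polynomial is affine in each $u_b$, so independent centered noise in its arguments creates no bias. For $\omega\in\Omega_f$, the prediction is $\hat p^{(h)}_{\omega k}(A)=Q_\omega(\hat u_1,\dots,\hat u_m)$.

*The criterion.* Letting $f$ vary gives two predictions for every entry. Put
$$L(A)=\sum_{\omega,k}\{Y_{\omega k}-\hat p^{(1)}_{\omega k}(A)\}\{Y_{\omega k}-\hat p^{(2)}_{\omega k}(A)\},$$
$$\mathrm{IC}^\dagger(s)=-\inf_{A\in\mathcal A_s}L(A)-s\kappa. \tag{5}$$

**Lemma 3.** *There is a constant $c_0\in(0,1]$ with the following property. Assume (A1), $n\ge n_0$ and $\log K\le c_0n$. Then a partition satisfying (3) exists. For any such partition, with probability at least $1-Ce^{-n}$, for all $s\le s_{\max}$ and $A\in\mathcal A_s$,*
$$cD^2(A)-C\rho\le L(A)-\sum_k\|E_k\|^2\le CD^2(A)+C\rho .$$

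### 3.3 Consistency and optimality

Let $\hat s$ and $\hat s^\dagger$ maximize (2) and (5) over $1\le s\le s_{\max}$.

**Theorem 3.1.** *There are positive constants $c_1,C_1,n_0$, depending only on $(s_{\max},\mu,M)$, such that the following holds under (A1) whenever $n\ge n_0$ and $\log K\le c_1n$.*

1. *If $C_1(n+\sqrt{nK}+K/n^2)\le\kappa\le c_1\Lambda$, then $\Pr(\hat s\ne s_0)\le C_1e^{-n}$.*
2. *If $C_1(n+\sqrt{nK})\le\kappa\le c_1\Lambda$, then $\Pr(\hat s^\dagger\ne s_0)\le C_1e^{-n}$.*

By (1), it suffices that $\bar K$ exceed a large multiple of $n^{-1}+K^{1/2}n^{-3/2}$. A choice free of unknown constants is $\kappa=\rho\log\log n$, which makes $\hat s^\dagger$ consistent when $\Lambda\gg\rho\log\log n$. If $K=O(n)$, then $Ks^2=O(\rho)$, and this term may be dropped from (2) at the cost of larger constants. For larger $K$ it is essential.

**Corollary 3.1.** *Assume (A1) with $2\le s_0<s_{\max}$. Let $n\to\infty$ with $K/n\to\infty$, $\log K\le n$ and $\Lambda=o(K)$. With probability tending to one, there is no $\kappa\in\mathbb R$ for which $s_0$ maximizes $2\sup_{\mathcal A_s}\ell-s\kappa$.*

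Let $\mathcal R(\lambda)=\inf_{\tilde s}\sup\Pr(\tilde s\ne s_0)$. The infimum is over all estimators, and the supremum is over parameters satisfying (A1) and $\Lambda\ge\lambda$.

**Theorem 3.2.** *For every $K\ge1$, the following bounds hold.*

1. *If $n\ge36$ and $0<\gamma\le1/4$, then $\mathcal R\{\gamma(n+\sqrt{nK})\}\ge(1-\sqrt\gamma)/2$.*
2. *If $n\ge2$, then $\mathcal R\{K\exp(-C_2n^6\log n)\}\ge1/2$, where $C_2$ is an absolute constant.*

The first bound and Theorem 3.1 identify $n+\sqrt{nK}$ as the minimax threshold for $\log K\le c_1n$. When $\log K\ge n^7$, the signal in the second bound is of larger order than $n+\sqrt{nK}$. Hence no procedure can extend Theorem 3.1 to all $K$.

## 4. Discussion

When $K\gg n$, a factor can be counted even though its squared strength is far below the number of parameters it adds to the model. To do so, a criterion must be centered accurately before it is penalized.

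Three limits remain. First, $s_{\max}$, $\mu$ and $M$ are fixed, and the search sets use the upper bound $\mu$. Second, we do not locate the point between $\exp(c_1n)$ and $\exp(n^7)$ at which the rate changes. Third, our results concern global optima of nonconvex problems, as does the theorem of Shi et al. We make no claim about polynomial-time computation, and the results of Lei et al. (2024) suggest that it may require a stronger signal.

## Appendix A. Proofs

Let $Z$ be a random map on $\mathcal A_s$ whose values are scalars, vectors or linear operators. Let $|\cdot|$ be the Euclidean or operator norm. For $\alpha\in\{1,2,\infty\}$, put
$$[Z]_\alpha=\sup_A\big\||Z(A)|\big\|_{\psi_\alpha}+\sup_{A\ne A'}\frac{\big\||Z(A)-Z(A')|\big\|_{\psi_\alpha}}{\|A-A'\|_{\max}} .$$
Here $\psi_1$ and $\psi_2$ are the subexponential and subgaussian norms, $\psi_\infty$ is the essential supremum, and $\|\cdot\|_{\max}$ is the largest absolute entry. We have
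$$[ZZ']_\alpha\le[Z]_\infty[Z']_\alpha,\qquad [ZZ']_1\le[Z]_2[Z']_2 .$$
The sample space is finite, so $[Z]_\alpha<\infty$ implies continuous paths. We use the Hoeffding and Bernstein inequalities as in Vershynin (2018, Chapter 2). "Bounded" and "Lipschitz" always refer to constants $C$.

### A.1 Proof of Lemma 1

If $s<s_0$, some unit vector $u$ in the range of $\Sigma$ has $P_Au=0$. Then $\Delta_ku=\Theta_ku$ and $\Delta_k^Tu=\Theta_k^Tu$, so $\Lambda\le u^T\Sigma u\le2D^2(A)$.

Clearly $D(A_0)=0$. A vertex $u$ of the polytope $\{u\in[-1,1]^n:A_0^Tu=0\}$ has at least $n-s_0\ge n/2$ coordinates equal to $\pm1$. Appending $\sqrt n\,u/\|u\|$ to $A_0$ gives a member of $\mathcal A_{s_0+1}$ with $D=0$.

Finally, let $u$ be a unit eigenvector of $\Sigma$ for $\Lambda$. Rotate the columns of $A_0$ so that the last one is $\sqrt n\,u$, and delete it. The result $A$ lies in $\mathcal A_{s_0-1}$. The orthogonal decomposition $\Delta_k=(I-P_A)\Theta_k+P_A\Theta_k(I-P_A)$ gives $D_k^2\le\|\Theta_k^Tu\|^2+\|\Theta_ku\|^2$. Summing over $k$ gives $D^2\le\Lambda$. ∎

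### A.2 Proof of Lemma 2

We need two auxiliary results. The point of the first is that its entropy bounds do not involve $K$.

**Lemma 4.** *Each of the following conclusions holds with probability at least $1-e^{-n}$.*

1. *If $Z_1,\dots,Z_K$ are independent real maps with $[Z_k]_1\le C$, then $\sup_A|\sum_k(Z_k-\mathrm EZ_k)|\le C\rho$.*
2. *Let $V_1,\dots,V_K$ be independent centered $\mathbb R^N$-valued maps with $[\langle y,V_k\rangle]_2\le C\|y\|$ for every fixed $y$. Let $\Gamma_k$ be deterministic maps with values in the operators on $\mathbb R^N$ and $[\Gamma_k]_\infty\le C$. Then $|\sum_k\langle\Gamma_k\Delta_k,V_k\rangle|\le C\sqrt n\,D(A)$ for all $A$.*

*Proof.* Let $(T,\mathrm d)$ be a metric space with $\epsilon$-nets of size $(C/\epsilon)^{Cn}$ for $\epsilon\le1$. Suppose a continuous process $Z$ satisfies, for all $u\ge1$,
$$\Pr\{|Z(t)|>u\sigma\}\le2e^{-nu},\qquad\Pr\{|Z(t)-Z(t')|>u\sigma\,\mathrm d(t,t')\}\le2e^{-nu}.$$
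Take $2^{-j}$-nets $T_j$ and a large constant $C'$. Apply the first bound on $T_0$ with $u=C'$, and the second on $T_j\times T_{j-1}$ with $u=C'j$. A union bound and telescoping give $\sup|Z|\le C'\sigma(1+3\sum_jj2^{-j})$ with probability at least $1-e^{-n}$.

For the first claim, take $T=\mathcal A_s$, which lies in a bounded cube of $\mathbb R^{ns}$. Bernstein's inequality gives the tail bounds with $\sigma=C\rho$, since $\sqrt{Knu}+nu\le u\rho$.

For the second claim, let $\mathcal S\subset\mathbb R^K$ be the span of the $s_0^2$ vectors $((R_{k,0})_{ll'})_{k\le K}$. This space does not depend on $A$. Let $\mathcal B$ consist of the arrays $(UG_kU^T)_k$, where $U\in\mathbb R^{n\times2s_{\max}}$ has orthonormal columns and $(G_k)_k$ is a unit vector in $\mathbb R^{2s_{\max}\times2s_{\max}}\otimes\mathcal S$. Covering $U$ in operator norm and $G$ in Euclidean norm gives $\epsilon$-nets of $\mathcal B$ of size $(C/\epsilon)^{Cn}$.

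Each $\Delta_k(A)$ is the same linear function of $R_{k,0}$, and its rows and columns lie in the column span of $(A_0,A)$. Hence $(\Delta_k(A))_k\in D(A)\mathcal B$. On $T=\mathcal A_s\times\mathcal B$, with the sum metric, consider
$$Z(A,B)=\sum_k\langle\Gamma_k(A)B_k,V_k(A)\rangle .$$
The $k$th term has $\psi_2$ norm at most $C\|B_k\|$. Its increment has $\psi_2$ norm at most $C(\|B_k-B_k'\|+\|B_k'\|\,\|A-A'\|_{\max})$. Hoeffding's inequality gives the tail bounds with $\sigma=C\sqrt n$. ∎

Let $\Psi_A(\beta)=N^{-1}\sum_\omega\psi(x_\omega^T\beta)$. On any ball of constant radius, $\nabla^2\Psi_A\succeq cI$, and the derivatives of $\Psi_A$ of each fixed order are bounded and Lipschitz in $(A,\beta)$.

We use two elementary facts about a smooth convex function $\Phi$. If $\Phi$ is $c$-strongly convex on the unit ball about $\beta$ and $\|\nabla\Phi(\beta)\|<c$, then it has a unique minimizer, within $\|\nabla\Phi(\beta)\|/c$ of $\beta$. If the minimizers of $\Phi$ and $\Phi'$ lie in a ball on which $\Phi$ is $c$-strongly convex, then they differ by at most $c^{-1}\sup\|\nabla\Phi-\nabla\Phi'\|$, the supremum being over that ball.

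**Lemma 5.** *The function $\Psi_A(\beta)-\beta^TX^Tp_k/N$ has a unique minimizer $\beta_k^*(A)$, and $[\beta_k^*]_\infty\le C$. Put*
$$\delta_k=\Theta_k-X\beta_k^*,\qquad r_k=p_k-g(X\beta_k^*).$$
*Then $X^Tr_k=0$. Each of $\delta_k$ and $r_k$ has norm between $cD_k$ and $CD_k$, and has the form $\Gamma_k\Delta_k$ with $[\Gamma_k]_\infty\le C$.*

*Proof.* The true log-odds are bounded by $\mu M$, so $\psi(t)-p_{\omega k}t\ge c|t|$. Also
$$\|\beta\|^2=N^{-1}\sum_\omega(x_\omega^T\beta)^2\le C\|\beta\|\,N^{-1}\sum_\omega|x_\omega^T\beta| .$$
The strictly convex objective is therefore at least $c\|\beta\|$, and it equals $\log2$ at zero. Its minimizer exists and is bounded, and strong convexity makes it Lipschitz in $A$. The first-order condition is $X^Tr_k=0$.

We have $r_k=W\delta_k$, where $W$ is diagonal with
$$W_\omega=\int_0^1g'\{t\,\Theta_{\omega k}+(1-t)x_\omega^T\beta_k^*\}\,dt\in[c,1]. \tag{6}$$
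The vector $\delta_k-\Delta_k$ lies in the range of $X$, and $X^TW\delta_k=0$. It follows that
$$\delta_k=\{I-X(X^TWX)^{-1}X^TW\}\Delta_k .$$
The maps $W$, $X/n$ and $(X^TWX/N)^{-1}$ all have $[\cdot]_\infty\le C$. This proves the factorizations and the upper bounds. The lower bounds hold because $\Delta_k$ is orthogonal to the range of $X$ and $W\succeq cI$. ∎

For a set $\Omega$ of entries, define
$$\xi_{k,\Omega}(A)=\frac1{|\Omega|}\sum_{\omega\in\Omega}x_\omega E_{\omega k},\qquad\nu_{k,\Omega}=\frac1{|\Omega|}\max_{y,y'\in\{\pm1\}^n}\Big|\sum_{(i,j)\in\Omega}y_iy_j'E_{ijk}\Big| .$$
Each coordinate of $\xi_{k,\Omega}$ is a bilinear form in two columns of $A$. Together with Hoeffding's inequality, this gives
$$[\xi_{k,\Omega}]_2\le C|\Omega|^{-1/2},\qquad[\xi_{k,\Omega}1\{\nu_{k,\Omega}\le t\}]_\infty\le Ct,\qquad\Pr(\nu_{k,\Omega}>t)\le2\cdot4^ne^{-2t^2|\Omega|}. \tag{7}$$

We now prove Lemma 2. It suffices to treat each $s$ separately. Let $\xi_k$ and $\nu_k$ correspond to the set of all entries. Writing $\beta=\beta_k^*+z$ gives the identity
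$$\ell_0-\ell(A)=\sum_k\{\mathrm{KL}_k+\langle\delta_k,E_k\rangle-N\phi_k(A,\xi_k)\}, \tag{8}$$
where
$$\phi_k(A,\xi)=\sup_z\{z^T\xi-\Psi_A(\beta_k^*+z)+\Psi_A(\beta_k^*)+z^T\nabla\Psi_A(\beta_k^*)\}.$$
Here $\mathrm{KL}_k$ is the Kullback–Leibler divergence from the law with log-odds $\Theta_k$ to that with log-odds $X\beta_k^*$. Both are bounded entrywise, so $cD_k^2\le\mathrm{KL}_k\le CD_k^2$.

For $\|\xi\|\le c$, the maximizer $z(A,\xi)$ lies in the unit ball and is Lipschitz in $(A,\xi)$. We have $\nabla_\xi\phi_k=z$, and the inverse function theorem gives $\nabla_\xi^2\phi_k=\{\nabla^2\Psi_A(\beta_k^*+z)\}^{-1}$. The first four $\xi$-derivatives of $\phi_k$ are thus bounded. Taylor's formula with integral remainder gives $\phi_k=\xi^TG_k(A,\xi)\xi$, with $G_k$ bounded and Lipschitz.

Choose a small constant $t_0$ and set $Z_k=2N\phi_k(A,\xi_k1\{\nu_k\le t_0\})$. By (7),
$$[Z_k]_1\le CN[\xi_k]_2^2\le C,\qquad \Pr(\nu_k>t_0)\le e^{-cN}.$$
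To compute the mean, expand $\phi_k$ to third order at zero. The vector $\xi_k$ is an average of $N$ independent bounded centered vectors, so its third and fourth moments are $O(N^{-2})$. Removing the indicator from the polynomial terms costs $O(Ne^{-cN})$. Hence
$$\mathrm EZ_k=\operatorname{tr}(H^{-1}J)+O(N^{-1}),\qquad H=\nabla^2\Psi_A(\beta_k^*),\quad J=N^{-1}\sum_\omega g'(\Theta_{\omega k})x_\omega x_\omega^T .$$
Since $\|J-H\|\le CN^{-1}\sum_\omega|\delta_{\omega k}|\le CD_k/n$, we obtain
$$\Big|\sum_k\mathrm EZ_k-Ks^2\Big|\le C(D\sqrt K/n+K/n^2).$$

With probability at least $1-e^{-n}$, we have $\nu_k\le t_0$ for all $k$. Apply both parts of Lemma 4 to (8). With probability at least $1-3e^{-n}$, for all $A$,
$$\Big|2\ell_0-2\ell(A)+Ks^2-2\sum_k\mathrm{KL}_k\Big|\le C\{(\sqrt n+\sqrt K/n)D+\rho+K/n^2\}.$$
Young's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

We choose $c_0$ small and then $n_0$ large. The constants $c$ and $C$ below do not depend on $c_0$ or $m$.

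**Step 1: the split.** For large $n$ we have $m\log n\le4c_0n$. Thus $nw_b\ge\log n/(32c_0)\ge144\log n$ and $4m+4\le n$.

Assign each residue independently to $S_{f,b}$ with probability $w_b$. By Bernstein's inequality, the real or imaginary part of a given sum in (3) exceeds $4\sqrt{nw\log n}$ in absolute value with probability at most $2n^{-7}$ each. So (3) holds with probability at least $1-4n^{-5}$.

Now fix any partition satisfying (3), and let $\Omega$ be a block or fold of weight $w$. The case $l=0$ gives $|\Omega|\ge Nw/2$. The $n\times n$ matrix $\Xi=1_\Omega/|\Omega|-\mathbf 1\mathbf 1^T/N$ is circulant and annihilates $\mathbf 1$. The other cases of (3) therefore give
$$\|\Xi\|_{\rm op}\le\varepsilon_\Omega/n,\qquad\varepsilon_\Omega=12\sqrt{\log n/(nw)}\le\varepsilon:=12\sqrt{32c_0}.$$
Each entry of $|\Omega|^{-1}\sum_{\omega\in\Omega}x_\omega x_\omega^T-I$ has the form $y^T\Xi y'$ with $\|y\|,\|y'\|\le C\sqrt n$. For small $c_0$, it follows that
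$$|\Omega|^{-1}\sum_{\omega\in\Omega}x_\omega x_\omega^T\succeq I/2\quad\text{for all }A. \tag{9}$$

We next show that the misspecification is nearly orthogonal to the design on $\Omega$:
$$\eta_{k,\Omega}:=|\Omega|^{-1}\sum_{\omega\in\Omega}x_\omega r_{\omega k}\quad\text{satisfies}\quad\|\eta_{k,\Omega}\|\le C\varepsilon_\Omega D_k/n\le C\varepsilon_\Omega. \tag{10}$$
Since $X^Tr_k=0$, each coordinate of $\eta_{k,\Omega}$ equals $\langle\Xi,\operatorname{diag}(y)\,r_k\operatorname{diag}(y')\rangle$ for two columns $y,y'$ of $A$. Its absolute value is at most $C\varepsilon_\Omega\|r_k\|_*/n$, where $\|\cdot\|_*$ is the nuclear norm.

By (6), $W_{(i,j)}$ is a smooth function of the bounded vectors $\zeta_i=(a_{i,0},a_i)$ and $\zeta_j$. Its derivatives of each fixed order are bounded on bounded sets, uniformly in $k$ and $A$. Multiply this function by a fixed smooth cutoff and expand it in a Fourier series on a large cube. This gives
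$$W_{(i,j)}=\sum_{l,l'}c_{ll'}\,e^{\mathrm il^T\zeta_i}e^{\mathrm il'^T\zeta_j},\qquad\sum_{l,l'}|c_{ll'}|\le C.$$
Multiplication by unitary diagonal matrices preserves the nuclear norm, so $\|r_k\|_*\le C\|\delta_k\|_*$. As $\delta_k$ has rank at most $2s_{\max}$, this is at most $CD_k$. Finally $D_k\le\|\Theta_k\|\le Mn$, which proves (10).

**Step 2: the pilot.** Fix $s$ and $f$, and take $\Omega=\Omega_{f+3}$. By (7), with probability at least $1-Ke^{-4n}$ we have $\nu_{k,\Omega}\le5/\sqrt n$ for all $k$. Until the four folds are combined in Step 5, we condition on data in this fold for which this event holds. The pilots are then deterministic functions of $A$.

The average negative log-likelihood on $\Omega$ has gradient $-\eta_{k,\Omega}-\xi_{k,\Omega}$ at $\beta_k^*$. By (9), it is strongly convex on balls of constant radius, and its gradient is Lipschitz in $A$ there. Hence (7) and (10) give, for all $k$ and $A$,
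$$\|\beta_k^*-\tilde\beta_k\|\le C\sqrt{\log n/n},\qquad[\tilde\beta_k]_\infty\le C. \tag{11}$$

**Step 3: the polynomials.** Fix $k$ and $h$, and suppress them. We claim that the following hold for some constant $t_1>0$.

(a) If $\|z\|\le t_1$, then $|F_{\omega,\emptyset}(z)-Q_\omega(v_1(z),\dots,v_m(z))|\le(C\|z\|)^{m+1}$.

(b) On the set $\max_b\|u_b\|\le t_1$, we have $|Q_\omega|\le C$. On this set $\nabla_{u_b}Q_\omega$ is bounded by $C2^{-b}$, and is $C2^{-b}$-Lipschitz for the metric $\|A-A'\|_{\max}+\max_{b'}\|u_{b'}-u_{b'}'\|$.

Work in the Banach algebra of power series $F=\sum_\alpha c_\alpha z^\alpha$ with norm $\|F\|_{\mathcal W}=\sum_\alpha|c_\alpha|t_2^{|\alpha|}$, where $t_2$ is a small constant. Since $|g|\le1$ on the complex strip $|\operatorname{Im}t|\le\pi/2$, Cauchy's estimate gives $|g^{(l)}|\le l!$ on the real line. Take $t_2$ small enough that $t_2\|x_\omega\|_1\le1/2$ always holds.

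Termwise expansion and (11) show that $F_{\omega,\emptyset}$ and the entries of $H_b$ are bounded and Lipschitz in $A$ for this norm. They also show that the entries of $H_b-H_b(0)$ have norm at most $Ct_2$. By (9), $H_b(0)\succeq cI$. For small $t_2$, a Neumann series therefore shows that $H_b^{-1}$ is bounded in the algebra. The identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$ shows that it is Lipschitz in $A$.

The map $F\mapsto\int_0^1\partial_iF(tz)\,dt$ kills constants and sends $z^\alpha$ to $(\alpha_i/|\alpha|)z^\alpha/z_i$. Its norm is at most $1/t_2$. So each coordinate of $\mathcal T_b$ is a bounded operator on the same algebra, and is Lipschitz in $A$, uniformly in $b$. By induction,
$$\sum_{i_1,\dots,i_j}\|F_{\omega,i_1\dots i_j}\|_{\mathcal W}\le C^{j+1}, \tag{12}$$
and the same bound holds for the sum of the Lipschitz constants in $A$.

Applying (4) $m$ times gives
$$F_{\omega,\emptyset}(z)-Q_\omega(v(z))=\sum_{i_1,\dots,i_m}\{F_{\omega,i_1\dots i_m}(z)-F_{\omega,i_1\dots i_m}(0)\}\prod_{b=1}^mv_{b,i_b}(z).$$
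For $\|z\|\le t_2$ we have $|F(z)-F(0)|\le\|F\|_{\mathcal W}\|z\|/t_2$ and $\|v_b(z)\|\le C\|z\|$. With (12), this proves (a).

For small $t_1$, (12) also bounds $Q_\omega$ by a convergent geometric series. Only the terms of degree $j\ge b$ involve $u_b$. Degree $j$ contributes at most $jC^{j+1}t_1^{\max(j-2,0)}$ to the size and the Lipschitz constant of $\nabla_{u_b}Q_\omega$. Taking $t_1\le\min\{t_2,1/(4C)\}$ and summing over $j\ge b$ proves (b).

**Step 4: the residuals.** Let $\eta_b$, $\xi_b$ and $\nu_b$ refer to the block $\Omega_{f+h,b}$, and put $v_b=v_b(\beta^*-\tilde\beta)$. Then
$$\hat u_b=v_b+\eta_b+\xi_b .$$
Both $v_b$ and $\eta_b$ are averages of bounded Lipschitz functions of $A$. For a small constant $t_0$, put $\bar\xi_b=\xi_b1\{\nu_b\le t_0\}$ and $\xi_b^\circ=\bar\xi_b-\mathrm E\bar\xi_b$. The block has at least $\max(2^{-b}N/16,\,72n\log n)$ entries. For large $n$, (7) therefore gives
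$$\Pr(\nu_b>t_0)\le e^{-4n},\quad\|\mathrm E\bar\xi_b\|\le Ce^{-4n},\quad[\xi_b^\circ]_\infty\le Ct_0,\quad[\xi_b^\circ]_2\le C2^{b/2}/n. \tag{13}$$
By (10), (11) and (13), we may choose $t_0$, $c_0$ and $n_0$ so that $v_b$, $\eta_b$, $\xi_b^\circ$ and $\mathrm E\bar\xi_b$ all have norm at most $t_1/4$. With $Q=(Q_\omega)_\omega\in\mathbb R^N$, define
$$\tilde r=r-\{Q(v+\eta)-Q(v)\},\qquad U=Q(v+\eta+\xi^\circ)-Q(v+\eta).$$
The entries of both vectors are bounded, and $\tilde r$ is deterministic. The $\xi_b^\circ$ are independent and centered, and $Q$ is affine in each argument. Hence $\mathrm EU=0$.

Integrating the gradients in (b) along line segments gives
$$U=\sum_bG_b\xi_b^\circ,\qquad r-\tilde r=\sum_bG_b'\eta_b ,$$
where the $N\times d$ matrices $G_b$ and $G_b'$ have $[\cdot]_\infty\le Cn2^{-b}$. The linear map $r\mapsto\eta_b$ has $[\cdot]_\infty\le C|\Omega_{f+h,b}|^{-1/2}\le C2^{b/2}/n$. Summing over $b$ and using (10), (13) and Lemma 5, we find
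$$[U]_2\le C,\qquad\|\tilde r-r\|\le C\varepsilon D_k,\qquad\tilde r=\tilde\Gamma\Delta_k\ \text{ with }[\tilde\Gamma]_\infty\le C. \tag{14}$$

By (11), the error in (a) at $z=\beta^*-\tilde\beta$ is at most $n^{-m/3}\le1/(NK)$ for large $n$. With probability at least $1-e^{-n}$, we have $\nu_b\le t_0$ for all $k$, $h$ and $b$. On this event, (b) and (13) give $|Q_\omega(\hat u)-Q_\omega(v+\eta+\xi^\circ)|\le Ce^{-4n}$. Restoring the indices, we have, uniformly in $A$, $k$ and $\omega\in\Omega_f$,
$$Y_{\omega k}-\hat p^{(h)}_{\omega k}=E_{\omega k}+\tilde r^{(h)}_{\omega k}-U^{(h)}_{\omega k}+O\{1/(NK)\}. \tag{15}$$

**Step 5: the loss.** Let $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ denote the inner product and norm restricted to $\Omega_f$. By (15), this fold contributes to $L(A)$, up to $O(1)$, the sum over $k$ of
$$\|E_k\|_f^2+\langle\tilde r_k^{(1)},\tilde r_k^{(2)}\rangle_f+\sum_{h=1}^2\langle\tilde r_k^{(h)},E_k-U_k^{(3-h)}\rangle_f+Z_k,$$
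where
$$Z_k=\langle U_k^{(1)},U_k^{(2)}\rangle_f-\langle E_k,U_k^{(1)}+U_k^{(2)}\rangle_f .$$
By (14), the second term differs from $\|r_k\|_f^2$ by at most $C\varepsilon D_k^2$. By (14) and the second part of Lemma 4, the third terms sum to at most $C\sqrt nD$ in absolute value.

Given the pilot fold, $U_k^{(1)}$, $U_k^{(2)}$ and the restriction of $E_k$ to $\Omega_f$ depend on three different folds. They are independent and centered, so $\mathrm EZ_k=0$. If a vector $V$ is independent of the data in $\Omega_f$, then $\langle E_k,V\rangle_f$ is $\|V\|$ times a variable of bounded $\psi_2$ norm. Apply this to $U_k^{(h)}(A)$ and to its increments. Together with (14), it gives $[Z_k]_1\le C$. The first part of Lemma 4 then yields $\sup_A|\sum_kZ_k|\le C\rho$.

Remove the conditioning, take a union bound over $f$ and $s$, and add the four folds. With probability at least $1-Ce^{-n}$, for all $A$,
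$$\Big|L(A)-\sum_k\|E_k\|^2-\sum_k\|r_k\|^2\Big|\le C(\varepsilon D^2+\sqrt nD+\rho).$$
By Lemma 5, $cD^2\le\sum_k\|r_k\|^2\le CD^2$. Taking $c_0$ small and applying Young's inequality proves the lemma. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.1

Put $\rho'=\rho+K/n^2$. On the event of Lemma 2, Lemma 1 gives
$$\mathrm{IC}(s_0)\ge2\ell_0-C\rho'-s_0\kappa,\qquad\mathrm{IC}(s)\le2\ell_0+C\rho'-s\kappa-c\Lambda1\{s<s_0\}.$$
For $s>s_0$, the difference $\mathrm{IC}(s_0)-\mathrm{IC}(s)$ is at least $\kappa-2C\rho'$. For $s<s_0$, it is at least $c\Lambda-2C\rho'-s_{\max}\kappa$. Both are positive when $C_1$ is large and $c_1\le c_0$ is small. This proves the first claim of Theorem 3.1. The second follows in the same way from Lemma 3, with $-\sum_k\|E_k\|^2$ and $\rho$ in place of $2\ell_0$ and $\rho'$.

In the setting of the corollary, $\rho'+\Lambda=o(K)$. On the event of Lemma 2, Lemma 1 gives
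$$2\sup_{\mathcal A_s}\ell=2\ell_0+Ks^2+o(K),\qquad s\in\{s_0-1,s_0,s_0+1\}.$$
For every $\kappa$, the second difference of $2\sup_{\mathcal A_s}\ell-s\kappa$ at $s_0$ is therefore $2K+o(K)>0$. So $s_0$ is not a maximizer. ∎

### A.5 Proof of Theorem 3.2

Split the entities into groups $I_1$ and $I_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor\ge n/3$. Every parameter below has $s_0\in\{1,2\}$, normalized latent vectors of squared norm at most 3, and $\|R_{k,0}\|=\|\Theta_k\|/n\le1$. Thus (A1) holds.

**First claim.** Let $\epsilon^2=\gamma\rho/(2Kn_2^2)$, so that $\epsilon\le1/4$ for $n\ge36$. Under $P_0$, take $\Theta_k=\frac141_{I_1}1_{I_1}^T$ for all $k$. Under the mixture $P_1$, add $\epsilon\sigma_kuu^T$, where $u$ vanishes on $I_1$, and the remaining $u_i$ and the $\sigma_k$ are independent uniform signs. The numbers of factors are 1 and 2, and in both cases $\Lambda\ge2K\epsilon^2n_2^2=\gamma\rho$.

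Put $\tau=\tanh(\epsilon/2)\le\epsilon/2$. Let $(u',\sigma')$ be an independent copy of $(u,\sigma)$, and let $Z=u^Tu'$. Then
$$1+\chi^2(P_1,P_0)=\mathrm E\prod_{k}\prod_{i,j\in I_2}(1+\tau^2\sigma_k\sigma_k'u_iu_i'u_ju_j')\le\mathrm E\cosh^K(\tau^2Z^2).$$
The right side is at most $\mathrm Ee^{tZ^2}$, with $t$ chosen as follows.

- If $K\le n$, use $\cosh x\le e^x$ and take $t=K\tau^2$. Then $2tn_2\le3\gamma/2$.
- If $K>n$, use $\cosh x\le e^{x^2/2}$ and $|Z|\le n_2$, and take $t=K\tau^4n_2^2/2$. Then $2tn_2\le3\gamma^2/16$.

A sum of $n_2$ independent signs satisfies $\mathrm Ee^{tZ^2}\le(1-2tn_2)^{-1/2}$. Hence $\chi^2\le(1-2\gamma)^{-1/2}-1\le2\gamma$. The total variation distance between $P_0$ and $P_1$ is then at most $\sqrt\gamma$, and the claim follows.

**Second claim.** We construct two mixtures with exactly the same law. Let $\alpha=1/(N+1)$ and $a=1_{I_1}+\alpha1_{I_2}$. Let $P_{r,\epsilon}$ be the law of one relation with log-odds $r\,aa^T+\epsilon1_{I_2}1_{I_2}^T$.

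For a binary matrix $y$, let $T_0$, $T_1$ and $T_2$ count its ones within $I_1$, between the groups, and within $I_2$. Put $t(y)=a^Tya=T_0+\alpha T_1+\alpha^2T_2$. Then
$$P_{r,\epsilon}(y)=\exp\{r\,t(y)+\epsilon T_2\}/Z(r,\epsilon)$$
for a normalizing constant $Z(r,\epsilon)$. The three counts are the base-$(N+1)$ digits of $t(y)/\alpha^2$, so $P_{r,\epsilon}(y)$ depends on $y$ only through $t(y)$. This statistic takes $J\le\alpha^{-3}$ values $t_1,\dots,t_J\in[0,N]$, spaced at least $\alpha^2$ apart.

For $0\le j<J$, let $r_j=(1+j\alpha^3)/4\in[1/4,1/2]$. Let $V_{lj}=P_{r_j,0}(y)$ for any $y$ with $t(y)=t_l$. Then
$$V_{lj}=e^{t_l/4}\chi_l^{\,j}/Z(r_j,0),\qquad\chi_l=e^{\alpha^3t_l/4}\in[1,2].$$
The nodes $\chi_l$ are at least $\alpha^5/4$ apart, and $Z(r_j,0)\le3^N$. Lagrange's formula for the inverse of a Vandermonde matrix shows that the entries of $V^{-1}$ are at most $B=3^N(12\alpha^{-5})^J$ in absolute value.

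Take $\epsilon=(NJ^2B)^{-1}\ge\exp(-Cn^6\log n)$. Since $V$ is invertible, there are real numbers $q_j$ such that
$$J^{-1}\sum_jP_{r_j,\epsilon}=\sum_jq_jP_{r_j,0}. \tag{16}$$
Summing over $y$ gives $\sum_jq_j=1$. Since $|\partial_\epsilon P_{r,\epsilon}(y)|\le N$, we also have $|q_j-1/J|\le JBN\epsilon=1/J$. So $q$ is a probability vector.

Now draw $r$ independently for each relation. In the first model, draw it from $q$ and use $P_{r,0}$. In the second, draw it uniformly from $\{r_j\}$ and use $P_{r,\epsilon}$. By (16), the data have the same law in both cases, while the numbers of factors are 1 and 2.

In the first model, $\Lambda\ge Kn_1^2/8$. In the second, every $\Theta_k$ is positive definite on the span of $1_{I_1}$ and $1_{I_2}$. Its determinant there is $r\epsilon n_1n_2$ and its trace is at most $2rn$. Its smaller eigenvalue is thus at least $\epsilon n_1n_2/(2n)\ge\epsilon n/9$, so $\Lambda\ge2K\epsilon^2n^2/81$. Both signals are at least $K\exp(-C_2n^6\log n)$ for a suitable absolute constant $C_2$, and the claim follows. ∎

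## Appendix B. Discussion of Condition (A1)

The bound on $\|a_{i,0}\|$ in (A1) says that each factor is spread over a positive fraction of the entities. It cannot be replaced by a bound on the log-odds alone. To see this, apply the last construction to two entities, and give the other $n-2$ entities zero latent vectors. All log-odds are at most 1 in absolute value, and $\Lambda\ge cK$ for an absolute constant $c$. Yet every estimator has worst-case error probability at least $1/2$. When $K\gg n$, this signal is far above $n+\sqrt{nK}$.
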